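# A PROOF OF THE MINIMAL CUT THEOREM BY RAISING NODES, AND AN APPLICATION TO THE HITCHCOCK PROBLEM

Claude

*Autonomous unpublished manuscript*

**Introduction.** Ford and Fulkerson **(5; 6)** proved that the largest value of a flow through a network equals the smallest value of a cut. In **(6)** they showed how to construct a cut and an integral flow of equal value when the capacities are integers.

The setting is a finite network with $n$ nodes, among them a *source* $s$ and a different node $t$, the *sink*. The remaining nodes are *intermediate*. Each directed arc $e$ joins two different nodes and has a nonnegative integral *capacity* $c_e$. Parallel and opposite arcs are allowed. Given numbers $X=(x_e)$ on the arcs, the *surplus* at a node $v$ is

$$\sigma(v)=\sum_{e\text{ into }v}x_e-\sum_{e\text{ out of }v}x_e. \tag{1}$$

We call $X$ a *flow*, of *value* $-\sigma(s)$, if

$$0\leqslant x_e\leqslant c_e\ \text{ for every arc},\qquad \sigma(v)=0\ \text{ for every intermediate node}. \tag{2}$$

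We give a constructive proof of the theorem that needs no augmenting chains, no residual network and no induction on the network. Each node has a height, and the $x_e$ are read from the heights by a formula. The only operation is to raise a node with positive surplus by one unit. When no such node remains, $X$ is an integral flow, and the pigeonhole principle supplies the cut. The same operation solves the Hitchcock problem with integral data, together with its dual, in a single run.

The aim is a simple proof rather than a fast computation. Our bound on the number of steps is proportional to the total capacity, and, unlike a step of the procedure in **(6)**, a step need not increase the amount reaching the sink.

**1. The minimal cut theorem.** As in **(6)**, a set of arcs is a *cut* if every directed chain from $s$ to $t$ uses one of them, and its *value* is their total capacity. Put $M=\sum_e c_e$.

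THEOREM 1. *In a finite network with nonnegative integral capacities, there are an integral flow and a cut of the same value. This flow is maximal among all real flows, and this cut is minimal. The algorithm of §2, started from any integral flow, finds such a pair in at most $(n-1)(n-2)M$ steps.*

The easy half is standard. Let $S$ be a set of nodes containing $s$ but not $t$. Summing (1) over $S$ shows that any flow has value

$$\sum_{e\text{ leaving }S}x_e-\sum_{e\text{ entering }S}x_e\ \leqslant \sum_{e\text{ leaving }S}c_e. \tag{3}$$

The arcs leaving $S$ form a cut. Every cut contains one of this kind: take for $S$ the nodes that can be reached from $s$ without using the cut. So no flow exceeds any cut in value, and it suffices to construct an integral flow and such a set $S$ with

$$x_e=c_e\ \text{ on arcs leaving }S,\qquad x_e=0\ \text{ on arcs entering }S. \tag{4}$$

The simplest earlier proofs known to us are of four kinds.

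- The proof in **(6)** and its textbook versions define residual capacities, search for a chain, check that altering the flow along it preserves (2), and examine the reachable nodes when the search fails.
- Göring's induction **(9)** for Menger's theorem passes to smaller graphs and splices paths. A reduction is then needed to handle capacities.
- The uncrossing proof of Hoffman's circulation theorem (see **(7)**) avoids chains, but needs a submodular inequality and a reduction from flows to circulations.
- The push-relabel method **(2; 8)** maintains both arc values and heights, with two operations and an invariant linking them through the residual network.

Several of these are already short, and simplicity is partly a matter of judgment. The gain claimed here is that less has to be defined and verified. There is one integer per node, one operation, which affects at most one arc, and one invariant, that no intermediate surplus is negative.

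Most of the ingredients are old. Raising nodes with surplus, and finding a cut at a gap in the heights, come from the methods of Bertsekas **(2)** and Goldberg and Tarjan **(8)**. Taking the flow to be a monotone function of potential differences, and adjusting one potential at a time, belong to the theory of nonlinear networks **(3; 10)**. Serving arcs in rotation is the idea of rotor walks **(11; 4)**, and the weighted push-relabel method of **(1)** also inspects an arc only at certain heights. Recently Trabelsi **(12)** has certified the maximal flow value by rounded potentials with a gap. There conservation holds only approximately, and the minimal cut theorem is used in the proof.

The device we have not found elsewhere is to give each unit of height to a single arc. A node can then never overshoot, so that integrality and exact conservation come together.

**2. The algorithm.** We may suppose $M>0$, since otherwise the zero flow and $S=\{s\}$ satisfy (4). We first start from the zero flow; other starting flows are treated at the end of the section.

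Write a list of length $M$ in which each arc $e$ appears $c_e$ times. Stack $n-1$ copies of the list, called *blocks*, one above another. This gives *levels* $1,\ldots,H$, where $H=(n-1)M$, each bearing the name of one arc. Each node $v$ will have an integral *height* $h(v)$ between $0$ and $H$. Level $k$ is to be pictured as the space between heights $k-1$ and $k$.

An arc carries one unit for each of its own levels through which it descends, up to its capacity. That is, for an arc $e$ from $u$ to $v$,

$$N_e=\#\{k:\ h(v)<k\leqslant h(u),\ \text{level }k\text{ is named }e\},\qquad x_e=\min(c_e,N_e). \tag{5}$$

In particular, an arc that does not descend carries nothing.

Put the source at height $H$ and all other nodes at height $0$. The algorithm is this:

> *As long as some intermediate node has positive surplus, raise one such node by one unit.*

LEMMA 1. *The algorithm stops within $(n-2)H$ steps, and $X$ is then an integral flow.*

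*Proof.* Suppose $v$ is raised from $k-1$ to $k$, and let $e$ be the arc named at level $k$. No other arc changes. If $e$ leaves $v$, then $x_e$ increases by $0$ or $1$. If $e$ enters $v$, then $x_e$ decreases by $0$ or $1$. Otherwise $x_e$ is unchanged. Hence

$$\textit{a step either changes no surplus, or passes one unit of surplus from }v\textit{ to another node.} \tag{6}$$

At the start only arcs out of $s$ carry anything, so no intermediate surplus is negative. By (6) this remains true, since a node is raised only when its surplus is at least $1$.

A node at height $H$ receives nothing, and so is never raised. The algorithm therefore stops within $(n-2)H$ steps. The intermediate surpluses are then neither negative nor positive, and (2) holds. ∎

LEMMA 2. *Some set $S$ containing $s$ but not $t$ satisfies* (4).

*Proof.* There are $n-1$ blocks and only $n-2$ intermediate nodes, so some block has no node strictly between its bottom and its top. Let $S$ consist of the nodes at or above its top. Then $s\in S$ and $t\notin S$. An arc $e$ leaving $S$ descends through the whole block, so $N_e\geqslant c_e$ and $x_e=c_e$. An arc entering $S$ ascends, so $x_e=0$. ∎

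By (3), this proves Theorem 1 for the zero starting flow.

*Example.* Take nodes $s,u,v,t$ and the list $uv,\ ut,\ vt,\ su,\ sv,\ sv$. Thus $sv$ has capacity $2$, the other four arcs have capacity $1$, and $H=18$. One run is shown below, omitting the steps that change no arc.

| $h(u)$ | $h(v)$ | new arc values | $\sigma(u)$ | $\sigma(v)$ |
|---|---|---|---|---|
| 0 | 0 | $x_{su}=1,\ x_{sv}=2$ | 1 | 2 |
| 1 | 0 | $x_{uv}=1$ | 0 | 3 |
| 1 | 1 | $x_{uv}=0$ | 1 | 2 |
| 2 | 1 | $x_{ut}=1$ | 0 | 2 |
| 2 | 3 | $x_{vt}=1$ | 0 | 1 |
| 2 | 17 | $x_{sv}=1$ | 0 | 0 |

No node lies strictly between heights $6$ and $12$, so $S=\{s,v\}$. The flow and the cut $\{su,vt\}$ both have value $2$.

*Other starting flows.* Given an integral flow $X^0$, let $N'_e$ count the levels named $e$ through which $e$ ascends, and replace the formula for $x_e$ by

$$x_e=\min\bigl(c_e,\ \max(0,\ x^0_e+N_e-N'_e)\bigr). \tag{7}$$

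For $X^0=0$ this is (5). Statement (6) holds as before. Initially, (7) differs from $X^0$ only by increases on arcs out of $s$ and decreases on arcs into $s$, so no intermediate surplus is negative. An intermediate node at height $H$ receives no more, and sends no less, than it does under $X^0$, and so is never raised. Finally, an arc descending through a whole block has $x_e=c_e$, and one ascending through it has $x_e=0$. Both lemmas therefore hold, and Theorem 1 is proved in full.

*Real capacities.* For nonnegative real capacities the same argument gives a flow and a cut of equal value, though not a finite algorithm. Divide each block into intervals of lengths $c_e$, allow real heights, and let $N_e$ in (5) be the total length named $e$ through which $e$ descends.

The height assignments in $[0,H]$ with $h(s)=H$, $h(t)=0$ and no negative intermediate surplus form a nonempty compact set. Choose one with the greatest sum of heights. If an intermediate node $v$ had $\sigma(v)>0$, then $h(v)<H$. Raising $v$ by $\min(\sigma(v),H-h(v))$ would lower its surplus by at most that amount and would lower no other surplus, contrary to the choice. So $X$ is a flow, and Lemma 2 applies unchanged.

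**3. The Hitchcock problem.** Here there are origins $P_1,\ldots,P_p$ with supplies $a_i$, destinations $Q_1,\ldots,Q_q$ with demands $b_j$, and a unit cost $d_{ij}$ on each arc $P_iQ_j$. All the data are nonnegative integers, and $\sum_i a_i=\sum_j b_j=A$. The problem is to minimize $\sum_{i,j} d_{ij}x_{ij}$ subject to

$$x_{ij}\geqslant0,\qquad \sum_jx_{ij}=a_i,\qquad \sum_ix_{ij}=b_j. \tag{8}$$

The dual problem is to maximize $\sum_i a_i\alpha_i+\sum_j b_j\beta_j$ subject to

$$\alpha_i+\beta_j\leqslant d_{ij}. \tag{9}$$

In **(6)** these are solved through a sequence of flow problems. We shall instead make each arc descend a certain distance, proportional to its cost, before it carries anything. Magnifying the costs so that an approximate optimality condition becomes exact is an idea taken from **(2)**.

Let a block now name every arc $A+1$ times, so that its length is $M=pq(A+1)$. Stack identical blocks upward without end. Any $M$ consecutive levels then name each arc exactly $A+1$ times. With $N_{ij}$ counted as in (5), put

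$$L=qM,\qquad x_{ij}=\max\bigl(0,\ N_{ij}-q(A+1)d_{ij}\bigr). \tag{10}$$

Since $Ld_{ij}$ consecutive levels name each arc $q(A+1)d_{ij}$ times,

$$x_{ij}>0\quad\text{implies}\quad h(P_i)-h(Q_j)>Ld_{ij}, \tag{11}$$

$$x_{ij}\leqslant A\quad\text{implies}\quad h(P_i)-h(Q_j)<Ld_{ij}+M. \tag{12}$$

The surpluses are now $a_i-\sum_jx_{ij}$ at $P_i$ and $\sum_ix_{ij}-b_j$ at $Q_j$. They sum to zero, and (6) holds for the same reason as before. Start with every node at height $0$, and raise nodes with positive surplus, one unit at a time, as long as there are any.

LEMMA 3. *The routine stops, and $X$ is then an integral solution of* (8).

*Proof.* By (6), a surplus that is nonnegative stays so. This applies to every origin and to every node that has been raised. In particular $x_{ij}\leqslant a_i\leqslant A$ throughout.

Whenever a step is about to be taken, some surplus is positive, so another is negative. The latter belongs to a destination still at height $0$. By (12), every origin is then lower than $B=L\max d_{ij}+M$. By (11), a destination with positive surplus is lower than some origin. Thus nodes are raised only from heights below $B$, and there are at most $(p+q)B$ steps. At the end no surplus is positive, so all are zero. ∎

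To obtain the dual variables, choose $\theta\in\{0,\ldots,L-1\}$ so that each $h(Q_j)+\theta$ has remainder at most $L-M$ on division by $L$. This is possible because each $j$ excludes $M-1$ values, and $q(M-1)<L$. Set

$$\alpha_i=\left\lfloor\frac{h(P_i)+\theta}{L}\right\rfloor,\qquad \beta_j=-\left\lfloor\frac{h(Q_j)+\theta}{L}\right\rfloor. \tag{13}$$

LEMMA 4. *The final $X$ and the integers* (13) *are optimal for the Hitchcock problem and its dual, and give equal values.*

*Proof.* By the choice of $\theta$,

$$-L\beta_j\leqslant h(Q_j)+\theta\leqslant -L\beta_j+L-M.$$

The right inequality and (12) give $h(P_i)+\theta<L(d_{ij}-\beta_j+1)$, which is (9). If $x_{ij}>0$, the left inequality and (11) give $h(P_i)+\theta>L(d_{ij}-\beta_j)$, so that (9) holds with equality. Hence

$$\sum_{i,j}d_{ij}x_{ij}=\sum_{i,j}(\alpha_i+\beta_j)x_{ij}=\sum_ia_i\alpha_i+\sum_jb_j\beta_j.$$

For arbitrary solutions of (8) and (9), the same calculation holds with $\geqslant$ in place of the first equality. Both of our solutions are therefore optimal. ∎
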